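\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\title{\LARGE \bf Exponential Capacity of Honeycomb Oscillator Networks:\\
A Short Proof by a Three-Edge Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oscillator network can serve as an associative memory when its stable
phase-locked configurations are numerous and known. Ogranovich et al.\
proved that identical Kuramoto oscillators on a chain of $m$ cycles of
length $n_c$ have exactly $(2\lceil n_c/4\rceil-1)^m$ stable
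configurations, and that all of them are exponentially stable. We give a
short, self-contained proof of this theorem. Its main step is one
trigonometric inequality: if an equilibrium has a phase difference of
magnitude at least $\pi/2$, then perturbing three edges in the
proportions $2:-1:-1$ lowers the energy. Degenerate and nondegenerate
equilibria are covered by the same calculation. The proof needs neither
the theory of winding vectors nor that of analytic gradient flows. We
also give a short derivation of the accompanying bound on the basins of
attraction.
\end{abstract}

\section{Introduction}\label{sec:intro}
An associative memory recovers a stored pattern from a corrupted copy. In
dynamical models, beginning with that of Hopfield \cite{Hopfield}, the
patterns are stable equilibria and recall is convergence. To certify such
a model one must show that the intended equilibria are stable and that no
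others are. The second task is usually the harder one, because it
concerns every equilibrium of a nonlinear system.

Ogranovich, Guo, Venkatakrishnan, Shapiro, Bullo, and Pasqualetti
\cite{Ogranovich} carried out both tasks for Kuramoto oscillators on
honeycomb graphs, which are chains of cycles joined at single nodes. We
know of two proofs of their classification. The first, in the conference
paper \cite{Guo}, invokes the theorem of Absil and Kurdyka \cite{Absil}
that stable equilibria of analytic gradient flows are local minima. It
then analyzes two cases at nodes of degree two and proceeds by induction
on the number of cycles. The second, in \cite{Ogranovich}, spreads a
perturbation around a whole cycle. It expands the energy to second order
when a phase difference exceeds $\pi/2$ and to third order when one equals
$\pi/2$, and then passes from non-minimality to instability, a step that
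\cite{Absil} justifies. Both proofs complete the count with a uniqueness
theorem for winding vectors \cite{Jafarpour}.

Related results are available for a single ring. Its twisted states are
classical \cite{Wiley}, and its linearly stable equilibria are determined
in \cite{Delabays}. The description of its equilibria by two supplementary
angles, with the resulting formula for their energy, can be found in
\cite{Berglund,Buescu}. Taylor \cite{Taylor} attached rings to a tree to
obtain exponentially many stable states, and the idea of splitting a
network at its cut nodes appears in work of Canale and Monz\'on
\cite{Canale}. Closest to our argument are two treatments of
\emph{completely degenerate} equilibria, where every phase difference is
$\pm\pi/2$. Sclosa \cite[Thm.~8]{Sclosa} proves their instability with a
perturbation that, on a ring, changes three edges in the proportions
$2:-1:-1$. Buescu and Oliveira \cite[Rem.~3.8, Prop.~3.10]{Buescu} use the
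same direction for a discrete-time ring, and deduce instability from the
fact that nearby equilibria have equal energy. They treat the other
equilibria separately, by computing Hessian signatures.

In this paper we show that this one direction lowers the energy at
\emph{every} equilibrium that has to be excluded, by an exact inequality
that we have not found in earlier work. The inequality replaces the case
distinctions, expansions, and induction described above.

We make two contributions. First, we prove the capacity theorem of
\cite{Ogranovich} in full, including nonlinear instability of the
degenerate equilibria. Apart from calculus, the only result used is
Lyapunov's linearization theorem. Second, we shorten the proof of the
basin estimate of \cite{Ogranovich} by means of a consensus form of the
dynamics, known in power systems \cite{Zhu}. Both theorems are due to
the authors of \cite{Ogranovich}; our contribution lies in the proofs.

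Section~\ref{sec:prelim} fixes the model and the graph.
Section~\ref{sec:main} states the two theorems and illustrates the
inequality. Section~\ref{sec:conclusion} summarizes, and the Appendix
contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kuramoto Dynamics and Stability}
Let $\TT=\R/2\pi\Z$. On a connected graph with nodes $1,\dots,n$, edge set
$\mc E$, and neighbor sets $\mc N(i)$, identical Kuramoto oscillators obey
\begin{equation}\label{eq:kuramoto}
  \dot\theta_i=\sum_{j\in\mc N(i)}\sin(\theta_j-\theta_i),
  \qquad \theta\in\TT^n .
\end{equation}
A common natural frequency or a common positive coupling weight can be
removed by rotating the frame or rescaling time. Give each edge an
orientation, and for $e=(i,j)$ write $x_e=\theta_j-\theta_i\in\TT$. Then
\eqref{eq:kuramoto} reads $\dot\theta=-\nabla U(\theta)$, with energy
\begin{equation}\label{eq:energy}
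  U(\theta)=-\sum_{e\in\mc E}\cos x_e ,
\end{equation}
so that $\dot U=-\|\nabla U\|^2$ along trajectories.

An equilibrium is called a \emph{phase-locked configuration}. It is
\emph{phase-cohesive} if $\cos x_e>0$ on every edge. The configurations
\emph{rotationally equivalent} to $\theta^*$ form the circle
$[\theta^*]=\{\theta^*+c\one : c\in\TT\}$, where $\one=(1,\dots,1)^\T$.

We understand stability modulo rotation. An equilibrium $\theta^*$ is
\emph{locally exponentially stable} if there are $M,\lambda>0$ such that
the distance $D(t)$ from $\theta(t)$ to $[\theta^*]$ satisfies
$D(t)\le Me^{-\lambda t}D(0)$ whenever $D(0)$ is small enough. It is
\emph{unstable} if trajectories starting arbitrarily close to $\theta^*$
leave some fixed neighborhood of $[\theta^*]$. This implies Lyapunov
instability in the usual sense.

\subsection{Honeycomb Graphs}
\begin{definition}\textbf{(Honeycomb graph \cite{Ogranovich})}
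Let $m\ge1$ and $n_c\ge5$. Start from a cycle $\mc C_1$ of length $n_c$.
For $p=2,\dots,m$, attach a new cycle $\mc C_p$ of length $n_c$ by
identifying one of its nodes with a node of $\mc C_{p-1}$. Any graph
obtained in this way is denoted by $\mc G_m^{n_c}$.
\end{definition}

Each edge lies on exactly one $\mc C_p$. We orient the edges consistently
around each cycle.

\section{Main Results}\label{sec:main}

\subsection{Memory Capacity}
The following is Theorem~III.1 of \cite{Ogranovich}.

\begin{theorem}\textbf{(Capacity of honeycomb networks)}\label{thm:capacity}
For the dynamics \eqref{eq:kuramoto} on $\mc G_m^{n_c}$, there is a set
$\mc S$ of phase-locked configurations, taken up to rotational
equivalence, with the following properties:
\begin{enumerate}
\item $\mc S$ has $(2\lceil n_c/4\rceil-1)^m$ elements, each of them
  locally exponentially stable;
\item the elements of $\mc S$ are the configurations for which
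  \begin{equation}\label{eq:twist}
    x_e=\frac{2\pi k_p}{n_c}\qquad(e\in\mc C_p,\ p=1,\dots,m)
  \end{equation}
  with integers $k_p$ such that $|k_p|\le\lceil n_c/4\rceil-1$;
\item every other phase-locked configuration is unstable.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~A and~B. The set $\mc S$ turns out to
consist of the phase-cohesive equilibria. At any other equilibrium
$\theta^*$, some edge has a phase difference $a$ with $\cos a\le0$. We add
$2s$ to that difference and subtract $s$ from any two others on the same
cycle. The resulting change of energy satisfies
\begin{equation}\label{eq:key}
  U(\theta^*+sv)-U(\theta^*)\le 2(1-\cos s)\cos(a+s),
\end{equation}
where $v$ is the corresponding direction in phase space. The right side is
negative for suitable, arbitrarily small $s$.

Three examples on a single cycle show what \eqref{eq:key} covers. For
$n_c=5$, the differences
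$(\frac{2\pi}3,\frac\pi3,\frac\pi3,\frac\pi3,\frac\pi3)$ give an isolated
saddle, and the bound is $-s^2/2$ to leading order. For $n_c=8$, four
differences equal to $a$ and four equal to $\pi-a$ give a continuum of
equilibria. At its point $a=\pi/2$ the Hessian vanishes, and the bound is
$-s^3$ to leading order.

The proof uses only that each new cycle has at least three edges and meets
the preceding ones in a single node. It therefore applies unchanged to
cycles of any lengths $n_1,\dots,n_m\ge3$ attached in a tree-like pattern,
where the count is $\prod_p(2\lceil n_p/4\rceil-1)$.

\subsection{Basins of Attraction}
The next statement is Theorem~III.2 of \cite{Ogranovich}, with the limit
identified and the convergence shown to be exponential. It is not needed
for Theorem~\ref{thm:capacity}. Write $n_c=4(\lceil n_c/4\rceil-1)+r$, so
that $r\in\{1,2,3,4\}$, and set
\begin{equation}\label{eq:gamma}
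  \gamma=\frac\pi2-\Bigl(\Bigl\lceil\frac{n_c}4\Bigr\rceil-1\Bigr)
  \frac{2\pi}{n_c}=\frac{\pi r}{2n_c}.
\end{equation}

\begin{theorem}\textbf{(Guaranteed retrieval radius)}\label{thm:basin}
Let $\theta^*\in\mc S$ and $\theta(0)=\theta^*+u(0)$, where $u(0)\in\R^n$
and $\|u(0)\|_\infty<\gamma$. Then $\theta(t)$ converges exponentially to
$\theta^*+\bar u\one$, where $\bar u$ is the mean of the entries of $u(0)$.
\end{theorem}

The proof is in Appendix~C. The radius $\gamma$ does not depend on $m$,
although the rate obtained in the proof does.

\section{Conclusion}\label{sec:conclusion}
The classification of stable states of honeycomb networks follows from
three elementary facts. At equilibrium, the sines of the phase differences
agree along each cycle. The equilibria have finitely many energies. A
three-edge perturbation lowers the energy whenever phase cohesiveness
fails. The argument relies on the cycles being edge-disjoint. Lattices
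whose cycles share edges, such as the hexagonal array simulated in
\cite{Guo}, are outside its scope.

\appendix

\subsection{Equilibria and the three-edge inequality}
We first record which phase differences can occur on $\mc G_m^{n_c}$.
\begin{itemize}
\item[($*$)] A family $(y_e)_{e\in\mc E}$, with values in $\R$ or in $\TT$,
  has the form $y_{(i,j)}=v_j-v_i$ if and only if it sums to zero on each
  cycle. In that case $v$ is unique up to an additive constant.
\end{itemize}
Necessity holds because the sums telescope. Conversely, fix $v$ at one node
of $\mc C_1$ and walk around $\mc C_1,\dots,\mc C_m$ in turn, adding $y_e$
at each step. Each walk starts at the only node of its cycle that already
has a value, and it closes up because its sum is zero.

\begin{lemma}\textbf{(Equal sines)}\label{lem:sines}
A configuration is phase-locked if and only if $\sin x_e$ is constant along
each cycle. The energy $U$ takes finitely many values on the phase-locked
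configurations.
\end{lemma}
\begin{proof}
Let $e\ne f$ be edges of one cycle. By ($*$), some $v\in\R^n$ has
differences $1$ on $e$, $-1$ on $f$, and $0$ elsewhere. Then
$v^\T\nabla U=\sin x_e-\sin x_f$, so the sines agree at an equilibrium.
Conversely, each cycle through node $i$ contributes to $\dot\theta_i$ the
sine on its outgoing edge minus the sine on its incoming edge. Equal sines
therefore give $\dot\theta=0$.

At an equilibrium, then, the differences on a cycle are equal to some angle
$a$ on $\ell$ edges and to $\pi-a$ on the other $n_c-\ell$. Put
$d=2\ell-n_c$. The cycle contributes $-d\cos a$ to $U$, and
$da\in\pi\Z$ because its differences sum to zero in $\TT$. If $d=0$, the
contribution is zero. For each of the finitely many other values of $d$,
there are finitely many possible $a\in\TT$.
\end{proof}

\begin{lemma}\textbf{(Three-edge inequality)}\label{lem:three}
Let $\theta^*$ be phase-locked, and let $e$ be an edge whose difference $a$
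satisfies $\cos a\le0$. Then there is $v\in\R^n$ such that \eqref{eq:key}
holds for all $s\in\R$. In particular, there are configurations arbitrarily
close to $\theta^*$ with energy less than $U(\theta^*)$.
\end{lemma}
\begin{proof}
Choose two other edges of the cycle containing $e$. By ($*$), some $v$ has
differences $2$ on $e$, $-1$ on these two edges, and $0$ elsewhere. Let $b$
be the phase difference of $\theta^*$ on either of the two edges. Since
$\sin b=\sin a$, we have $\cos b\le|\cos a|=-\cos a$. The energy of that
edge thus changes by
\begin{align*}
  \cos b-\cos(b-s)&=(1-\cos s)\cos b-\sin s\sin b\\
  &\le-(1-\cos s)\cos a-\sin s\sin a\\
  &=\cos(a+s)-\cos a .
\end{align*}
The energy of $e$ changes by $\cos a-\cos(a+2s)$. The total change is at
most
\[
  2\cos(a+s)-\cos a-\cos(a+2s)=2(1-\cos s)\cos(a+s).
\]
Finally, represent $a$ in $[\frac\pi2,\frac{3\pi}2]$. There are arbitrarily
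small $s\neq0$ with $\frac\pi2<a+s<\frac{3\pi}2$, and for these the bound
is negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity}}
Let $\mc S$ be the set of phase-cohesive equilibria, up to rotation.

\emph{Description and count.} The sine is injective on
$(-\frac\pi2,\frac\pi2)$. By Lemma~\ref{lem:sines}, a configuration is
therefore in $\mc S$ exactly when its differences on each $\mc C_p$ have a
common value $a_p\in(-\frac\pi2,\frac\pi2)$. By ($*$), such values are
realized if and only if $n_ca_p\in2\pi\Z$ for all $p$, and then uniquely up
to rotation. This means $a_p=2\pi k_p/n_c$ with $k_p\in\Z$ and
$|k_p|<n_c/4$, that is, $|k_p|\le\lceil n_c/4\rceil-1$. We obtain (ii) and
the count in (i).

\emph{Stability.} At $\theta^*\in\mc S$, the Jacobian of
\eqref{eq:kuramoto} is the symmetric matrix $J=-\nabla^2U(\theta^*)$, and
\[
  v^\T Jv=-\sum_{e=(i,j)\in\mc E}\cos x_e\,(v_j-v_i)^2<0
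\]
unless $v$ is constant. Lift the phases to $\R^n$. Their sum is conserved,
so the hyperplane $\theta^*+\one^\perp$ is invariant, and the linearization
on it has only negative eigenvalues. An equilibrium of a smooth system
whose Jacobian has all eigenvalues in the open left half-plane is locally
exponentially stable \cite[Ch.~4]{Khalil}. Every configuration near
$[\theta^*]$ is a rotation of a point of this hyperplane near $\theta^*$,
so (i) follows.

\emph{Instability.} Let $\theta^*\notin\mc S$ be phase-locked, with energy
$U^*$. By Lemma~\ref{lem:sines}, there is $\varepsilon>0$ such that no
equilibrium has energy in $[U^*-\varepsilon,U^*)$. The set
$\mc W=\{U>U^*-\varepsilon\}$ is an open neighborhood of $[\theta^*]$. By
Lemma~\ref{lem:three}, we can choose $\theta(0)$ arbitrarily close to
$\theta^*$ with $U(\theta(0))<U^*$. Suppose that its trajectory stays in
$\mc W$. Then it stays in the compact set
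\[
  \{\theta\in\TT^n : U^*-\varepsilon\le U(\theta)\le U(\theta(0))\},
\]
which contains no equilibrium. Hence $\dot U=-\|\nabla U\|^2\le-c$ for
some $c>0$ and all $t\ge0$. This is impossible because $U$ is bounded. The
trajectory leaves $\mc W$, which proves (iii).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:basin}}
We combine the invariance of a cube, observed in \cite{Ogranovich}, with a
factorization of the coupling as in \cite{Zhu}. Lift the phases to $\R^n$,
and put $u=\theta-\theta^*$ and $\rho=\|u(0)\|_\infty<\gamma\le\pi/2$. For
adjacent $i,j$, let $h_{ij}=(u_j-u_i)/2$, and let $a_{ij}$ represent
$\theta_j^*-\theta_i^*$ with $|a_{ij}|\le\pi/2-\gamma$. Such a
representative exists by \eqref{eq:twist} and \eqref{eq:gamma}. Subtracting
the equilibrium equation from \eqref{eq:kuramoto} and using
$\sin(a+2h)-\sin a=2\cos(a+h)\sin h$ gives
\[
  \dot u_i=\sum_{j\in\mc N(i)}w_{ij}(u_j-u_i),\quad
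  w_{ij}=\cos(a_{ij}+h_{ij})\frac{\sin h_{ij}}{h_{ij}},
\]
where the quotient is $1$ if $h_{ij}=0$. The weights are symmetric. On the
cube $\|u\|_\infty\le\rho$ we have $|h_{ij}|\le\rho$, and hence
\[
  w_{ij}\ge\kappa:=\tfrac2\pi\sin(\gamma-\rho)>0 .
\]
Consequently $\dot u_i\le0$ on the face $u_i=\rho$, and $\dot u_i\ge0$ on
the face $u_i=-\rho$. Nagumo's theorem \cite{Blanchini} states that a
closed convex set is forward invariant under a Lipschitz vector field that
lies in its tangent cone at every boundary point. Thus $u(t)$ stays in the
cube.

The mean $\bar u$ is conserved, and $z=u-\bar u\one$ satisfies
\[
  \frac12\frac{d}{dt}\|z\|^2=-\sum_{(i,j)\in\mc E}w_{ij}(z_j-z_i)^2
  \le-\kappa\lambda_2\|z\|^2 ,
\]
where $\lambda_2>0$ is the smallest nonzero eigenvalue of the Laplacian of
the connected graph $\mc G_m^{n_c}$. Therefore
$\|z(t)\|\le e^{-\kappa\lambda_2t}\|z(0)\|$.\hfill$\blacksquare$

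\end{document}
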